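# Grade of membership analysis when memberships change across layers: limits on estimating their time averages

Claude

*Autonomous unpublished manuscript*

*Abstract:* The multi-layer grade of membership (GoM) model describes the ordinal responses of $N$ subjects to $J$ items at $L$ time points, with response intensity $\rho$. Its theory requires each subject to keep one mixed membership in all layers. We determine how far this requirement can be relaxed when the target is each subject's time-averaged membership and nothing is smooth in time. We assume a fixed number of classes whose separation lies within known bounds in every layer. We also assume that each class contains a fixed fraction of permanently pure subjects, who are either labelled or separated from the others.

For $\rho N\le1$ and under logarithmic growth conditions, the answer depends on $n=\rho^2NJL$ and on a second quantity, $\tau=\rho^2N^2J$. The common-membership rate $\sqrt{\log N/n}$ is attained in polynomial time when $\tau\ge C\log n$, and is unattainable when $\tau\le c\log n$. Consistency is possible if and only if $\tau\ge n^{-o(1)}$. Below this level, for two classes, the limiting minimax risk has an infinite sequence of explicit positive plateaus. These obstructions need only one changing subject. For three or more classes, they are proved when the upper separation bound is at most an explicit constant.

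## 1. Introduction

Questionnaires with ordered answer categories are often given to the same people many times. The grade of membership (GoM) model (Woodbury et al., 1978) summarizes each respondent by a probability vector over $K$ latent classes. For a single administration, these vectors can be estimated by spectral methods (Chen and Gu, 2024; Chen, Huang and Gu, 2024).

Qing (2024) extended the model to $L$ administrations, or layers. The item parameters may change freely between layers, but every subject keeps one membership. The estimator proposed there, GoM-DSoG, applies the bias adjustment of Lei and Lin (2023) to a sum of Gram matrices. Its sparsity condition asks only that $\rho^2NJL$ dominate a logarithm, so low response intensity can always be offset by more layers. That paper leaves time-varying memberships open.

The closest work on changing memberships concerns networks. Pensky and Zhang (2019) and Lin and Lei (2024) recover the communities at each time point when nodes switch rarely. Chen, Liu and Ma (2022) treat layer labels that are independent random perturbations of a global label. The recent multi-layer mixed membership theory of Park and Arroyo (2026) keeps the memberships common. None of these works covers memberships that change in every layer, possibly in step with the other parameters.

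We allow such changes. A single sparse layer says little about any one subject, so we estimate each subject's time-averaged membership. For a subject who switches between pure classes, this is the fraction of time spent in each class. We assume that every layer separates the classes, and that each class contains a fixed fraction of *stayers*, who are pure in that class at all times.

Let $\rho N\le1$, $n=\rho^2NJL$ and $\tau=\rho^2N^2J$. Under the assumptions and conditions of Section 2, we prove the following.

- If $\tau\ge C\log n$, which includes the case $L=O(N)$, changing memberships cost nothing: the minimax per-subject rate is $\sqrt{\log N/n}$.
- If $\tau\le c\log n$, one changing subject makes this rate unattainable. For $n^{-o(1)}\le\tau\ll\log n$ and $\log n\gg\log\log N$, the risk decays more slowly than any power of $n$, and we find the exact leading term of its logarithm.
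- If $\tau$ is polynomially small in $n$, no estimator is consistent, however large $n$ is. For two classes we find the limiting risk exactly, away from its jumps.

The estimators run in polynomial time for fixed $K$. Under a separation assumption they need no labels.

Several of our tools are borrowed. The duality between moment matching and polynomial approximation goes back to Lepski, Nemirovski and Spokoiny (1999) and Cai and Low (2011), and Wu and Yang (2019) use it with Chebyshev polynomials. Zeng et al. (2024) find a related contrast in causal inference, where an average treatment effect is harder to estimate than a variance-weighted one. Our search for stayers combines volume maximization (Winter, 1999), averaging over subsets (Bhattacharyya and Kannan, 2020), and the unbiasedness of certain random determinants (Kong, 2020; Dereziński et al., 2020). The word "stayer" comes from the mover–stayer model (see Goodman, 1961).

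*Notation:* We write $[m]=\{1,\dots,m\}$, $e_k$ for a standard basis vector, and $\mathbf 1$ for the all-ones vector. The transpose $H'$ involves no complex conjugation. The norms $\|H\|$, $\|H\|_F$ and $\|H\|_{2\to\infty}$ are the spectral norm, the Frobenius norm and the largest Euclidean row norm. The falling factorial is $(x)_\nu$, and $T_m$ is the Chebyshev polynomial of the first kind. We put $\Lambda=\log(N+J+L)$, and $x\gg y$ means $y/x\to0$.

Section 2 defines the model. Section 3 presents the estimator, its guarantee and the lower bound. Section 4 estimates the stayers. Section 5 derives the minimax rates, and Section 6 concludes. Proofs are in Section 7.

## 2. Time-varying multi-layer grade of membership model

### 2.1 The model

Throughout, $K\ge2$, $M\ge1$, $0<a<b$, $\alpha\in(0,1/K)$ and $\delta\in(0,1)$ are fixed. Estimators may use these numbers and $\rho$. The positive constants $C$ and $c$ depend only on fixed quantities and may change between occurrences.

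**Definition 1.** Let $\rho\in(0,M]$ and $B_l\in[0,1]^{J\times K}$, and let $\pi_{il}\in\mathbb R^K$ be probability vectors. The responses are independent, with
$$R_l(i,j)\sim\mathrm{Binomial}\Big(M,\frac{\rho\,(B_l\pi_{il})(j)}{M}\Big),\qquad i\in[N],\ j\in[J],\ l\in[L].$$

The model of Qing (2024) is the case where $\pi_{il}$ does not depend on $l$, with item parameters $\Theta_l=\rho B_l$. Our target is the $N\times K$ matrix $\bar\Pi$ whose rows are $\bar\pi_i=L^{-1}\sum_l\pi_{il}$. The loss is the pseudometric
$$d(\hat\Pi,\bar\Pi)=\min_{\mathcal P}\|\hat\Pi-\bar\Pi\mathcal P\|_{2\to\infty},$$
where $\mathcal P$ ranges over permutation matrices.

Let the columns of $V\in\mathbb R^{K\times(K-1)}$ be an orthonormal basis of $\mathbf 1^\perp$. Define
$$G(B)=J^{-1}V'B'BV,\qquad G_l=G(B_l).$$
The matrix $G_l$ measures how well layer $l$ separates the classes.

**Assumption 1.** All eigenvalues of every $G_l$ lie in $[a,b]$.

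Subject $i$ is a *stayer of class $k$* if $\pi_{il}=e_k$ for all $l$.

**Assumption 2.** Each class has at least $N_0=\lceil\alpha N\rceil$ stayers.

**Assumption 3.** Every non-stayer satisfies $\max_k\bar\pi_i(k)\le1-\delta$. At most $\alpha N/3$ non-stayers satisfy $L^{-1}\sum_l\max_k\pi_{il}(k)>1-\delta$.

Some layerwise condition such as Assumption 1 is needed, since memberships in a layer with $G_l=0$ do not affect the data. Assumption 3 allows all non-stayers to change in every layer. Its second part prevents label switching (compare Matias and Miele, 2017). Two large groups that keep exchanging two pure classes would look exactly like stayers after the corresponding columns of $B_l$ were exchanged.

We study two problems.

- In the *labelled problem*, Assumptions 1 and 2 hold, and a set $\mathcal I_k$ of $N_0$ stayers is given for each class $k$.
- In the *unlabelled problem*, Assumptions 1–3 hold, and no stayers are given.

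Their minimax risks $\inf_{\hat\Pi}\sup\mathbb E\,d(\hat\Pi,\bar\Pi)$ are denoted by $\mathfrak M_{\rm lab}$ and $\mathfrak M_{\rm unl}$.

**Example 1.** Let $K=2$, let $J$ and $L$ be even, and let $B_l(j,:)=(\frac12+(-1)^jc_l,\ \frac12-(-1)^jc_l)$. Take $c_l=1/2$ for odd $l$ and $c_l=1/4$ for even $l$. With $z_{il}=\pi_{il}(1)-\pi_{il}(2)$, for $i\ne h$ we have
$$\mathbb E\sum_l(R_lR_l')(i,h)=\rho^2J\sum_l\big(\tfrac14+c_l^2z_{il}z_{hl}\big).$$
Suppose subject 1 is in class 1 in odd layers and in class 2 in even layers, and nobody else changes. Then $\bar\pi_1=(0.5,0.5)'$. Yet the matrix used by GoM-DSoG has the same expectation as if subject 1 had the constant membership $(0.8,0.2)'$. Summing Gram matrices gives more weight to the more discriminating layers.

### 2.2 Response intensity scaling

Define
$$n=\rho JL\min(1,\rho N),\qquad \tau=\rho JN\min(1,\rho N)=nN/L .$$
We think of $n$ as the information about one subject, pooled over layers, and of $\tau$ as the information about one $G_l$, pooled over subjects. For $\rho N\le1$, these are the quantities in the introduction.

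**Condition 1.** $\min(N,J,L)\gg\Lambda$ and $n\gg\Lambda^2$.

**Condition 2.** $\rho N\le1$, $\ b\le K/\{4(K-1)^2\}$, and $\delta\le a/(a+b)$.

Condition 2 is needed only for lower bounds. For $K=2$, its bound on $b$ is no restriction, because $G_l\le1/2$ always.

**Remark 1.** For $\rho N>1$, our $n=\rho JL$ is smaller than $\rho^2NJL$, and this cannot be avoided. If the entries of $B_l$ lie in $[1/4,3/4]$, shifting one membership by $\varepsilon$ changes the law of the data by Kullback–Leibler divergence $O(\varepsilon^2\rho JL)$. Hence the rate stated in Theorem 1 of Qing (2024) cannot hold uniformly when $\rho N\gg\Lambda$ and $N^2\gg\rho JL$. We do not use that theorem.

## 3. Debiased polynomial method and its theoretical guarantees

### 3.1 Debiased polynomial method

Write a membership as $\pi=\mathbf 1/K+Vu$. If $B$ and $B\pi$ were known, least squares would give
$$u=G(B)^{-1}J^{-1}V'B'(B\pi-B\mathbf 1/K).$$
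Plugging in an estimate of $B$ creates a bias that averaging over layers does not remove. We therefore replace the inverse by a polynomial, which can be estimated without bias.

Put
$$\gamma=\log\frac{\sqrt b+\sqrt a}{\sqrt b-\sqrt a},\qquad r(x)=\frac{T_m\big(\frac{a+b-2x}{b-a}\big)}{\cosh(m\gamma)},\qquad q(x)=\frac{1-r(x)}{x}.$$
Since $\cosh\gamma=(a+b)/(b-a)$, we have $r(0)=1$, so $q$ is a polynomial of degree $m-1$. Also $|r|\le1/\cosh(m\gamma)$ on $[a,b]$. Define
$$W(B)=J^{-1}q(G(B))V'B',\qquad h(B)=W(B)B\mathbf 1/K .$$
These are polynomials of degree at most $2m$ in the entries of $B$, and
$$W(B)B\pi-h(B)=u-r(G(B))u. \tag{3.1}$$

Let $X_l(j,k)=\sum_{i\in\mathcal I_k}R_l(i,j)$. For a polynomial $F(B)$, obtain $\hat F_l$ by making the substitution
$$B(j,k)^\nu\ \longmapsto\ \Big(\frac M\rho\Big)^\nu\frac{(X_l(j,k))_\nu}{(MN_0)_\nu} \tag{3.2}$$
in each monomial. The $X_l(j,k)$ are independent binomials, so $\mathbb E\hat F_l=F(B_l)$ whenever $\deg F\le MN_0$.

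**Algorithm 1** (time-averaged memberships)

*Input:* $\{R_l\}$, the sets $\mathcal I_1,\dots,\mathcal I_K$, and a degree $m$.

1. Compute $\hat W_l$ and $\hat h_l$ by (3.2), and set $v=(\rho L^2)^{-1}\sum_l\|\hat W_l\|_F^2$.
2. Obtain $\tilde W_l$ by setting to zero each column of $\hat W_l$ whose norm exceeds $\rho L\sqrt{v/\log N}$.
3. For $i\notin\bigcup_k\mathcal I_k$, set $\hat u_i=L^{-1}\sum_l\{\rho^{-1}\tilde W_lR_l(i,:)'-\hat h_l\}$. Let $\hat\pi_i$ be the Euclidean projection of $\mathbf 1/K+V\hat u_i$ onto the probability simplex.
4. For $i\in\mathcal I_k$, set $\hat\pi_i=e_k$. Return the matrix $\hat\Pi$ with rows $\hat\pi_i$.

For fixed $K$, Step 1 needs polynomially many arithmetic operations. Each entry of $W$ or $h$ is a polynomial of degree at most $m$ in $O(K^2)$ sums over items. The substitution (3.2) is linear, and it is multiplicative over factors that involve disjoint items. The estimates of all $(m+1)^{O(K^2)}$ monomials in the partial sums can therefore be updated one item at a time by the binomial theorem.

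### 3.2 Consistency results

The following bound needs neither Condition 1 nor Condition 2.

**Theorem 1.** In the labelled problem, for every integer $1\le m\le\min(J,N_0/4)$, Algorithm 1 satisfies
$$\mathbb E\,d(\hat\Pi,\bar\Pi)\le\frac{\sqrt{1-1/K}}{\cosh(m\gamma)}+C\sqrt{\frac{\log N}{n}\Big\{1+\Big(\frac{Cm}{\tau}\Big)^{m-1}\Big\}} .\tag{3.3}$$

The bias falls geometrically in $m$, while the stochastic term keeps its order as long as $m\le\tau/C$.

**Remark 2.** With common memberships, $\tau$ plays no role. Hold out one labelled stayer of each class and take $m=1$. The proof of Theorem 1 shows that $\hat u_i$ estimates $\frac{2}{a+b}\bar GV'\bar\pi_i$, where $\bar G=L^{-1}\sum_lG_l$, with expected maximal error $O(\sqrt{\log N/n})$. The held-out stayers determine $\bar G\succeq aI$ to the same accuracy. Inverting it gives risk $O(\sqrt{\log N/n})$ for every $\tau$.

### 3.3 Lower bound

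Once memberships change, every estimator depends on $\tau$ in the way that (3.3) suggests.

**Theorem 2.** Suppose Conditions 1 and 2 hold, and let $\mathfrak M$ be either $\mathfrak M_{\rm lab}$ or $\mathfrak M_{\rm unl}$.

(a) Fix $a'\in(a,b)$. Define $\gamma'$ as $\gamma$ with $a'$ in place of $a$, and let $C_0=20eb/(b-a')$. For every sequence of positive integers $m$ with $n(C_0\tau/m)^m\to0$,
$$\mathfrak M\ge\frac{1-o(1)}{\sqrt2\cosh(m\gamma')}-\frac1{\sqrt L}.$$
This holds even if all subjects but one are labelled stayers and $B_l'B_l\succeq aJI$ in every layer.

(b) $\mathfrak M\ge c\sqrt{\log N/n}$, even if all memberships are common to the layers.

The examples in (a) satisfy the intensity, eigenvalue and class-balance requirements of Qing (2024). They depart from that model only through one subject. Part (b) is a routine static bound, included for completeness; Cai et al. (2021) give related bounds for subspace estimation.

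## 4. Estimation of the stayers

Stayers span the largest simplex in every layer. We find them with an unbiased estimate of its squared volume.

Let $\mathcal A=(A_1,\dots,A_K)$ be a tuple of nonempty sets of subjects. Let $U_l(\mathcal A)$ be the $J\times K$ matrix whose $k$th column is $(\rho|A_k|)^{-1}\sum_{i\in A_k}R_l(i,:)'$. Let $P_l(\mathcal A)$ be the $K\times K$ matrix whose $k$th column is $|A_k|^{-1}\sum_{i\in A_k}\pi_{il}$. Define
$$Y_l(\mathcal A,\mathcal A^*)=\det\big\{J^{-1}V'U_l(\mathcal A)'U_l(\mathcal A^*)V\big\},\qquad s^2=\Big(1+\frac N\tau\Big)\Big(1+\frac1\tau\Big)^{K-2}.$$

**Lemma 1.** Suppose no subject occurs in both $\mathcal A$ and $\mathcal A^*$. Suppose all their sets have at least $\alpha N/5$ members, except that one set of $\mathcal A$ may be a singleton. Then
$$\mathbb EY_l=\det G_l\,\det P_l(\mathcal A)\,\det P_l(\mathcal A^*),\qquad \mathbb EY_l^2\le Cs^2 .$$

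**Algorithm 2** (stayers)

1. Split the layers uniformly at random into sets $\mathcal L_1$ and $\mathcal L_2$ of sizes $L_1=\lfloor L/2\rfloor$ and $L-L_1$.
2. Let $S$ be $(\rho^2JL_1)^{-1}\sum_{l\in\mathcal L_1}R_lR_l'$ with its diagonal set to zero. Let $\hat S$ be its Frobenius projection onto $\{H\succeq0:\operatorname{tr}H\le N\}$.
3. Put $N_1=\lfloor\alpha N/2\rfloor$. For each $i$, find the $2N_1$ subjects whose rows of $\hat S$ are nearest to row $i$. Split them into sets $A(i)$ and $A^*(i)$ of size $N_1$.
4. For each $(i_1,\dots,i_K)\in[N]^K$, put $A_k=A(i_k)$ and $A_k^*=A^*(i_k)\setminus\bigcup_{k'}A_{k'}$. Call $(\mathcal A,\mathcal A^*)$ admissible if $|A_k^*|\ge\alpha N/4$ for all $k$.
5. Let $\widehat{\rm Vol}(\mathcal A,\mathcal A^*)$ be the average over $l\in\mathcal L_2$ of $Y_l\,\mathbb I\{|Y_l|\le s\sqrt{L/\Lambda}\}$. Select an admissible pair that maximizes it.
6. For each $i$ and $k$, modify the selected pair by replacing $A_k$ with $\{i\}$ and deleting $i$ from the sets of $\mathcal A^*$. Declare $i$ a stayer of class $k$ if this lowers $\widehat{\rm Vol}$ by less than $a^{K-1}\delta/2$.

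**Theorem 3.** Suppose Assumptions 1–3 and Condition 1 hold, and
$$n\min(1,\tau)^{K-2}\gg\Lambda. \tag{4.1}$$
With probability $1-O((N+J+L)^{-1})$, Algorithm 2 returns exactly the $K$ sets of stayers, up to their order. Consequently, for $1\le m\le\min(J,N_0/4)$, the bound (3.3) is attained in the unlabelled problem in polynomial time.

Condition 1 already implies (4.1) if $K=2$ or if $\tau\ge n^{-o(1)}$.

## 5. Minimax rates

**Theorem 4.** Suppose Conditions 1 and 2 hold, so that $n=\rho^2NJL$ and $\tau=\rho^2N^2J$. Let $\mathfrak M$ be either $\mathfrak M_{\rm lab}$ or $\mathfrak M_{\rm unl}$.

(i) There are constants $C$ and $c$ with the following properties. If $\tau\ge C\log n$, then $\mathfrak M\asymp\sqrt{\log N/n}$. If $\tau\le c\log n$, then eventually $\mathfrak M\ge n^{-1/8}\gg\sqrt{\log N/n}$.

(ii) $\mathfrak M\to0$ if and only if $\tau\ge n^{-o(1)}$, that is, $\liminf(\log\tau/\log n)\ge0$.

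(iii) If $n^{-o(1)}\le\tau\ll\log n$ and $\log n\gg\log\log N$, then
$$\mathfrak M=\exp\Big\{-(\gamma+o(1))\frac{\log n}{\log(\tau^{-1}\log n)}\Big\}.$$

(iv) Let $m\ge1$ be a fixed integer with $n\tau^{m-1}\gg\log N$ and $n\tau^m\to0$. For $\mathfrak M_{\rm unl}$ with $K\ge3$, assume also (4.1). Then
$$\frac{1-o(1)}{\sqrt2\cosh(m\gamma)}\le\mathfrak M\le\frac{\sqrt{1-1/K}+o(1)}{\cosh(m\gamma)} .$$
For $K=2$, the two bounds have the same limit.

**Example 2.** Take $K=2$, $a=1/8$ and $b=1/2$, which covers Example 1, and let $\delta\le1/5$. Then $\gamma=\log3$. Let $J=N$, $L=N^3$ and $\rho=N^{-x}$ with $1\le x<5/2$. The table gives $\mathfrak M/\sqrt2$, the minimax error in a membership weight.

| Range of $x$ | Minimax error |
|---|---|
| $1\le x<3/2$ | of order $N^{x-5/2}\sqrt{\log N}$ |
| $x=3/2$ | $9^{-(1+o(1))\log N/\log\log N}$ |
| $\frac32+\frac1{m+1}<x<\frac32+\frac1m$ | tends to $1/(3^m+3^{-m})$ |

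The plateaus are $3/10,\ 9/82,\ 27/730,\dots$. With common memberships and labelled stayers, the rate in the first row holds on the whole range of $x$, by Remark 2 and Theorem 2(b).

## 6. Conclusion

With common memberships, additional layers compensate for low response intensity. With changing memberships, they compensate fully only if each layer carries information $\tau$ of order at least $\log n$. Under our assumptions, Theorem 4 describes the loss below that level.

Some questions remain. The constants in Theorem 4(i) do not match, the jumps between plateaus are not analyzed, and for $K\ge3$ the plateau heights are determined only within a factor smaller than $\sqrt2$. We require a fixed fraction of stayers, whereas Qing (2024) requires one pure subject per class. Our algorithms use $\rho,a,b,\alpha$ and $\delta$, and we have not tested them numerically.

## 7. Supplementary Materials

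### 7.1 Proof of Theorem 1

We first prove two lemmas. Put $\sigma^2=2/(\rho N_0)$ and $\tilde B=B_l+\sigma Z$, where $Z$ has independent standard complex Gaussian entries. The definitions of $n$ and $\tau$ give
$$\frac{1+\sigma^2}{\rho JL}\le\frac Cn,\qquad\frac{(\sigma+\sigma^2)^2}{J}\le\frac C\tau. \tag{7.1}$$

**Lemma 2.** For every real polynomial $F$ of degree at most $N_0/2$,
$$\mathbb E\hat F_l^2\le\mathbb E|F(\tilde B)|^2,\qquad\operatorname{Var}\hat F_l\le\mathbb E|F(\tilde B)-F(B_l)|^2 .$$

*Proof.* Consider one entry, with true value $\beta$. Write $X_l(j,k)$ as a sum of $MN_0$ Bernoulli variables, and multiply each by $M/\rho$. This gives independent variables $y_t$ with mean $\beta$ and variance at most $M/\rho$.

The right side of (3.2) is the U-statistic with kernel $y_1\cdots y_\nu$. By linearity, $(B(j,k)-\beta)^\nu$ is mapped to the U-statistic with kernel $\prod_{t\le\nu}(y_t-\beta)$. These U-statistics are orthogonal for different $\nu$. For $\nu\le MN_0/2$, their second moments are at most
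$$(M/\rho)^\nu\binom{MN_0}{\nu}^{-1}\le\nu!\,\sigma^{2\nu}.$$
The monomials $(\sigma Z(j,k))^\nu$ are also orthogonal, with second absolute moments exactly $\nu!\,\sigma^{2\nu}$. Expand $F$ about $B_l$ and use independence across entries. Both inequalities then hold term by term. ∎

**Lemma 3.** Let $m\le\min(J,N_0/4)$ and $\Xi=1+(Cm/\tau)^{m-1}$. Fix $y\in[0,1]^J$ and let $F(B)=W(B)y-h(B)$. Then
$$\mathbb E\|\hat W_l\|_F^2\le C\Xi\,\frac{1+\sigma^2}{J},\qquad\mathbb E\|\hat F_l-F(B_l)\|^2\le\frac{C\Xi}{\tau}.$$

*Proof.* We first show that for every complex matrix $\Delta$, with $\Gamma=\max(1,4\|\Delta\|/a)$,
$$\|q(G_l+\Delta)\|\le C\Gamma^{m-1},\qquad\|q(G_l+\Delta)-q(G_l)\|\le C\|\Delta\|\Gamma^{m-1}. \tag{7.2}$$

Consider the contour of points $\zeta$ at distance $a/2$ from $[a,b]$. On it, $|\zeta-a|+|\zeta-b|\le a+b$, so it lies within the ellipse through $0$ with foci $a$ and $b$. The identity $T_m(\frac{w+1/w}2)=\frac{w^m+w^{-m}}2$ gives $|r|\le r(0)=1$ within that ellipse. Since $|\zeta|\ge a/2$, we get $|q|\le4/a$ on the contour.

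For $\Delta\ne0$, let $E=a\Delta/(4\|\Delta\|)$ and $p(z)=q(G_l+zE)$. For $|z|\le1$, the contour encloses the spectrum of $G_l+zE$, and the resolvent has norm at most $4/a$ on it. Cauchy's formula gives $\|p(z)\|\le C$, with $C$ independent of $m$.

Both $p(z)$ and $\{p(z)-p(0)\}/z$ have degree at most $m-1$ and are bounded by a constant on the unit circle. By the maximum principle, their norms are at most $C\max(1,|z|)^{m-1}$ everywhere. Taking $z=4\|\Delta\|/a$ proves (7.2).

Now write $F(B)=q(G(B))\psi(B)$, where $\psi(B)=J^{-1}V'B'(y-B\mathbf 1/K)$ and $\|\psi(B_l)\|\le C$. Put $\Delta=G(\tilde B)-G_l$ and $\Delta_\psi=\psi(\tilde B)-\psi(B_l)$.

Each entry of $\Delta$ or $\Delta_\psi$ is an average of $J$ independent variables with sub-exponential norm at most $C(\sigma+\sigma^2)$. These variables are centered, because $\mathbb EZ(j,k)=\mathbb EZ(j,k)^2=0$. Bernstein's inequality and (7.1) bound the $L^t$ norms of $\|\Delta\|$ and $\|\Delta_\psi\|$ by
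$$C(\sigma+\sigma^2)\big(\sqrt{t/J}+t/J\big)\le C\sqrt{t/\tau},\qquad 2\le t\le4J .$$
Taking $t=4(m-1)$ gives $(\mathbb E\Gamma^{4(m-1)})^{1/2}\le\Xi$; this is trivial when $m=1$. By (7.2),
$$\|W(\tilde B)\|_F\le C\Gamma^{m-1}\|\tilde B\|_F/J,\qquad\|F(\tilde B)-F(B_l)\|\le C\Gamma^{m-1}(\|\Delta\|+\|\Delta_\psi\|).$$
Also $(\mathbb E\|\tilde B\|_F^4)^{1/2}\le CJ(1+\sigma^2)$. The Cauchy–Schwarz inequality and Lemma 2, applied entrywise, finish the proof. ∎

We now prove the theorem. Condition on the responses of the labelled stayers. Put $w_{lj}=\hat W_l(:,j)/(\rho L)$ and $\theta=\sqrt{v/\log N}$, so that $v=\rho\sum_{l,j}\|w_{lj}\|^2$. Let $F_i^{(l)}$ be the polynomial of Lemma 3 with $y=B_l\pi_{il}$, and let $\hat F_{il}$ be its estimate from layer $l$. The error $\hat u_i-V'\bar\pi_i$ has four parts.

*The subject's own noise.* Each coordinate of $\hat u_i$ is a constant plus a weighted sum of independent Bernoulli variables. The weights are at most $\theta$ in absolute value, and the variance is at most $v$. By Bernstein's inequality, the expected maximum over $i$ of the deviation from the conditional mean is at most $C(\sqrt{v\log N}+\theta\log N)\le C\sqrt{v\log N}$.

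*Truncation.* Step 2 changes each conditional mean by at most $\rho\sum\|w_{lj}\|\,\mathbb I\{\|w_{lj}\|>\theta\}\le\sqrt{v\log N}$. Lemma 3 and (7.1) give $\mathbb Ev\le C\Xi/n$. The first two parts therefore contribute at most $C\sqrt{\Xi\log N/n}$.

*The stayers' noise.* Without truncation, the conditional mean is $L^{-1}\sum_l\hat F_{il}$. Bounding the maximum by the root of the sum of squares, and using independence across layers, we get
$$\mathbb E\max_i\Big\|\frac1L\sum_l(\hat F_{il}-\mathbb E\hat F_{il})\Big\|\le\sqrt{\frac{CN\Xi}{L\tau}}=\sqrt{\frac{C\Xi}{n}} .$$

*Approximation.* By (3.1), $\mathbb E\hat F_{il}-V'\pi_{il}=-r(G_l)V'\pi_{il}$. Its norm is at most $\sqrt{1-1/K}/\cosh(m\gamma)$.

Adding the four bounds proves (3.3), since projection onto the simplex does not increase the error. ∎

### 7.2 Proof of Theorem 2

**Part (a).** We construct two priors whose time averages differ but whose data are nearly identically distributed.

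*Step 1: layer types.* Let $a'=x_0<\dots<x_m=b$ be the points where $T_m(\frac{a'+b-2x_\nu}{b-a'})=(-1)^\nu$. Put $\lambda_\nu=\prod_{t\ne\nu}x_t/(x_t-x_\nu)$, which has sign $(-1)^\nu$. Lagrange interpolation gives $\sum_\nu\lambda_\nu p(x_\nu)=p(0)$ whenever $\deg p\le m$. Applying this to the Chebyshev polynomial gives $\sum_\nu|\lambda_\nu|=\cosh(m\gamma')$.

Let $\eta=\{n(C_0\tau/m)^m\}^{1/2}$, so that $\eta\to0$. Define a random pair $(g,f)$ that equals $(a',0)$ with probability $\eta$, and equals $(x_\nu,(-1)^\nu)$ with probability $(1-\eta)|\lambda_\nu|/\cosh(m\gamma')$. Then
$$\mathbb E\{f\,p(g)\}=\frac{(1-\eta)\,p(0)}{\cosh(m\gamma')}\qquad\text{whenever }\deg p\le m. \tag{7.3}$$

*Step 2: the priors.* Subjects $2,\dots,N$ are stayers, divided as evenly as possible among the classes. Draw independent copies $(g_l,f_l)$ of $(g,f)$. Under hypothesis $\omega\in\{+1,-1\}$, set
$$\pi_{1l}=\frac{e_1+e_2}2+\omega f_l\,\frac{e_1-e_2}2 .$$

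Choose $v_1,\dots,v_J\in\mathbb R^{K-1}$ with $\|v_j\|^2=K-1$ and $J^{-1}\sum_jv_jv_j'=I$. Such vectors exist because, by the Schur–Horn theorem, $\mathbb R^J$ has an orthogonal projection of rank $K-1$ with constant diagonal. Given $g_l$, let $\epsilon_{lj}$ independently equal $+1$ or $-1$ with probability $g_l/(2b)$ each, and $0$ otherwise. Set
$$B_l(j,:)'=\tfrac12\mathbf 1+\epsilon_{lj}\sqrt b\,Vv_j .$$

The entries of $Vv_j$ are at most $(K-1)/\sqrt K$ in absolute value, so Condition 2 gives $B_l\in[0,1]^{J\times K}$. We always have $G_l=bJ^{-1}\sum_j\epsilon_{lj}^2v_jv_j'\preceq bI$. Moreover,
$$\mathbb E(B_l'B_l/J\mid g_l)=\tfrac14\mathbf 1\mathbf 1'+g_lVV'\succeq a'I .$$
By Hoeffding's inequality, $B_l'B_l\succeq aJI$ for all $l$, except with probability $2K^2Le^{-cJ}$.

Next, (7.3) gives $0\le\mathbb Ef\le(b-a')/(b+a')$. Thus $(1+\mathbb Ef)/2\le b/(b+a')<1-\delta$, and Assumption 3 fails with probability at most $2e^{-cL}$. By Condition 1, both exceptional probabilities are smaller than every power of $(N+J+L)^{-1}$.

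*Step 3: one item.* We may reveal the $NM$ Bernoulli trials behind the responses to an item, since this only helps the estimator. Let $P_0$ be their law when all success probabilities equal $p_0=\rho/(2M)$. For a trial $t$ with outcome $z_t$, put $\xi_t=(z_t-p_0)/(1-p_0)$. Under $P_0$, these variables are independent and centered, with variance $\kappa=p_0/(1-p_0)\le\rho/M$.

If $\epsilon_{lj}=\pm1$, the density relative to $P_0$ is $\prod_t(1\pm c_t\xi_t)$. Here $c_t=2\sqrt b\,v_j'V'\pi_{il}\in[-1,1]$, where $i$ is the subject of trial $t$. Given $g_l=g$ and $\omega f_l=f$, the density is therefore
$$1+\frac gb\,\Phi_f,\qquad\Phi_f=\sum_{\mathcal T\ne\emptyset,\ |\mathcal T|\text{ even}}\ \prod_{t\in\mathcal T}c_t\xi_t\ \ge-1 .$$
Only the sets $\mathcal T$ containing a trial of subject 1 depend on $f$. Orthogonality and $\rho N\le1$ give
$$\mathbb E_0\Phi_f^2\le\cosh(NM\kappa)-1\le\rho^2N^2,\qquad\mathbb E_0(\Phi_1-\Phi_{-1})^2\le4M\kappa\sinh(NM\kappa)\le5\rho^2N. \tag{7.4}$$

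Let $Q_j$ be the law of item $j$ when $(g,f)=(a',0)$. Its density relative to $P_0$ is at least $1-a'/b$. Relative to $Q_j$, the density for general $(g,f)$ is $1+\phi_j(g,f)$, where
$$\phi_j(g,f)=\frac{g\Phi_f-a'\Phi_0}{b+a'\Phi_0}.$$
This function is centered under $Q_j$ and affine in $g$, and its value at $g=0$ does not depend on $f$. Put $C_1=5b/(b-a')$. For $g\in[a',b]$, (7.4) gives
$$\|\phi_j(g,f)\|_{L^2(Q_j)}^2\le\frac{C_1\tau}{J},\qquad\|\phi_j(g,1)-\phi_j(g,-1)\|^2_{L^2(Q_j)}\le\frac{C_1\tau}{JN}. \tag{7.5}$$

*Step 4: one layer.* Relative to $Q=\bigotimes_jQ_j$, a layer has density $p_\omega=\mathbb E_{g,f}\prod_j\{1+\phi_j(g,\omega f)\}$. The atom at $(a',0)$ gives $p_\omega\ge\eta$. Expanding the product,
$$p_+-p_-=\sum_{A\subseteq[J]}\mathbb E_{g,f}\{f\,\Psi_A(g)\},\qquad\Psi_A(g)=\prod_{j\in A}\phi_j(g,1)-\prod_{j\in A}\phi_j(g,-1).$$
Each $\Psi_A$ is a polynomial in $g$ of degree at most $|A|$ that vanishes at $0$. By (7.3), all terms with $|A|\le m$ are zero.

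The remaining terms are orthogonal in $L^2(Q)$. Telescoping and (7.5) give $\|\Psi_A(g)\|^2_{L^2(Q)}\le|A|^2N^{-1}(C_1\tau/J)^{|A|}$. Hence
$$\chi^2(p_+\|p_-)\le\frac1{\eta N}\sum_{\nu>m}\frac{\nu^2(C_1\tau)^\nu}{\nu!}\le\frac{C_1\tau}{\eta N}\sum_{t\ge m}\Big(\frac{2eC_1\tau}{m}\Big)^t ,$$
where we used $(t+1)/t!\le(2e/t)^t$.

Since $n\to\infty$, the hypothesis on $m$ forces $C_0\tau\le m$ eventually. As $C_0=4eC_1$, the last series is at most $2(C_0\tau/m)^m$. Using $L\tau/N=n$, we obtain $L\chi^2(p_+\|p_-)\le2C_1\eta\to0$. The layers are independent, so Pinsker's inequality shows that the total variation distance between the two laws of the full data tends to zero.

*Step 5: the risk.* Let $\Pi^\omega$ be the prior mean of $\bar\Pi$ under hypothesis $\omega$. Then $\mathbb E\,d(\bar\Pi,\Pi^\omega)\le(2L)^{-1/2}$. Every nontrivial permutation moves some stayer by $\sqrt2$, so $d(\Pi^+,\Pi^-)=\sqrt2\,\mathbb Ef$. By the triangle inequality, the average of the two Bayes risks of any estimator is at least
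$$\frac{(1-o(1))\,\mathbb Ef}{\sqrt2}-\frac1{\sqrt{2L}} .$$
We may assume that the estimated rows lie in the simplex, so the loss is at most $\sqrt2$. The exceptional events of Step 2 then cost $o(L^{-1/2})$. Substituting $\mathbb Ef$ from (7.3) proves (a).

**Part (b).** Use the same item prior with $g_l=a'$ in all layers. In a baseline model, take $N_0$ stayers in each class and give the remaining $N-KN_0\asymp N$ subjects the membership $(e_1+e_2)/2$. For each remaining subject, form a hypothesis by shifting that subject's membership by $\varepsilon(e_1-e_2)/2$ in all layers. For small $\varepsilon$, Assumption 3 holds because $\delta<1/2$.

In the expansion of Step 3, only coefficients that involve the shifted subject change, each by at most $M\varepsilon$. As in (7.4), the $\chi^2$ divergence from the baseline is at most $C\varepsilon^2\rho^2N$ for each item in each layer. The total Kullback–Leibler divergence is thus at most $C\varepsilon^2n$.

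The hypotheses are at mutual distance $\varepsilon/\sqrt2$. Fano's inequality with $\varepsilon=c\sqrt{\log N/n}$ proves the claim, since Assumption 1 fails with probability $o(n^{-1/2})$. ∎

### 7.3 Proof of Lemma 1

Write $Y_l=\det H$ with $H=J^{-1}\sum_jx_jy_j'$, where $x_j'$ and $y_j'$ are the rows of $U_l(\mathcal A)V$ and $U_l(\mathcal A^*)V$. These $2J$ vectors are independent. Each enters $H$ through one rank-one term, so $\det H$ is affine in each of them. Hence $\mathbb E\det H=\det\mathbb EH$.

For $P=P_l(\mathcal A)$ we have $\mathbf 1'P=\mathbf 1'$. Therefore $PV=V(V'PV)$ and $\det(V'PV)=\det P$. The same holds for $P^*=P_l(\mathcal A^*)$. Thus $\mathbb EH=(V'PV)'G_l(V'P^*V)$, which gives the stated mean.

Because $\det H$ is affine in each vector, $\mathbb E(\det H)^2$ depends only on their means and covariances. We may therefore take them to be Gaussian. Changing the orthonormal basis $V$ does not change $\det H$, so we may also assume that the singleton column, if there is one, enters only the first coordinate of $x_j$.

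That coordinate has variance at most $C/\rho$. All other coordinates of $x_j$ and $y_j$ have variance at most $C/(\rho N)$, and all means are bounded. Hence the entries of $H$ have second moments at most $C(1+N/\tau)$ in the first row and $C(1+1/\tau)$ in the other rows.

A Gaussian polynomial of degree at most two has $L^t$ norm at most $C_t$ times its $L^2$ norm (Janson, 1997, Theorem 5.10). Applying Hölder's inequality to each term of the Leibniz expansion gives $\mathbb EY_l^2\le Cs^2$. ∎

### 7.4 Proof of Theorem 3

Here "with high probability" means with probability $1-O(e^{-\Lambda})$. All $o(\cdot)$ terms are uniform over the parameters.

*Step 1: the split.* Apply Hoeffding's inequality for sampling without replacement to the sequences $\pi_{il}(k)$ and $\max_k\pi_{il}(k)$. With high probability, for all $i$ and $k$, their averages over $\mathcal L_1$ and over $\mathcal L_2$ are within $C\sqrt{\Lambda/L}=o(1)$ of their averages over $[L]$. Fix such a split.

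*Step 2: the Gram matrix.* Let $x_i$ be the concatenation of the vectors $(JL_1)^{-1/2}B_l\pi_{il}$ for $l\in\mathcal L_1$. Let $X$ have rows $x_i'$, and put $\mathcal S=XX'$. Since $\|x_i\|\le1$, we have $\operatorname{tr}\mathcal S\le N$ and $\|\mathbb ES-\mathcal S\|\le1$.

We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4). For independent centered symmetric $N\times N$ matrices $Z_t$ with $\|Z_t\|\le R$ and $\|\sum_t\mathbb EZ_t^2\|\le v_0$, it states that
$$\mathbb P\Big(\Big\|\sum_tZ_t\Big\|\ge x\Big)\le2N\exp\Big(-\frac{x^2/2}{v_0+Rx/3}\Big).$$

For a column $z$ of some $R_l$, let $H$ be $zz'$ with its diagonal set to zero. Then $\|H\|\le M\sum_iz(i)\le M^2N$. Since $\mathbb Ez(i)\le\rho$ and $\mathbb Ez(i)^2\le M\rho$, the row sums of the nonnegative matrix $\mathbb EH^2$ give $\|\mathbb EH^2\|\le CN\rho^2(1+\rho N)$.

By Chernoff's bound, $\sum_iz(i)\le C(\rho N+\Lambda)$ except with probability $e^{-5\Lambda}$. Replace $H$ by zero on this exceptional event. With high probability no column is affected, and the bound on $\mathbb EH^2$ is preserved. Each mean changes by at most $M^2Ne^{-5\Lambda}=o(\rho^2N)$, because $\rho^2\ge n/(NJL)\ge e^{-3\Lambda}$.

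Bernstein's inequality now gives, with high probability,
$$\|S-\mathcal S\|/N\le C\big(\sqrt{\Lambda/n}+\Lambda^2/n\big)+o(1)=o(1).$$
Since $\hat S$ is the projection of $S$ onto a convex set containing $\mathcal S$,
$$\|\hat S-\mathcal S\|_F^2\le\langle S-\mathcal S,\hat S-\mathcal S\rangle\le2N\|S-\mathcal S\|=o(N^2). \tag{7.6}$$

*Step 3: a good admissible pair exists.* The stayers of class $k$ share one vector $x^{(k)}$ and one row of $\mathcal S$. By (7.6), one of them, say $i_k$, has squared row error $o(N)$. Let $\mathcal N_k=A(i_k)\cup A^*(i_k)$, and let $\mathcal N_k^0$ be any $2N_1$ stayers of class $k$.

The sum of $\|\hat S(i,:)-\hat S(i_k,:)\|^2$ over $\mathcal N_k$ is at most its sum over $\mathcal N_k^0$, which is $o(N^2)$. Using (7.6) again, we obtain $\sum_{i\in\mathcal N_k}\|X(x_i-x^{(k)})\|^2=o(N^2)$.

Let $w$ be the mean of $x_i-x^{(k)}$ over $\mathcal N_k$. By convexity, $\|Xw\|^2=o(N)$. Therefore
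$$\|w\|^2=\frac1{2N_1}\Big\{\sum_{i\in\mathcal N_k}(Xw)(i)-\sum_{i\in\mathcal N_k^0}(Xw)(i)\Big\}\le\frac{C\|Xw\|}{\sqrt N}=o(1).$$
If $p_l$ is the mean membership of $\mathcal N_k$ in layer $l$, Assumption 1 gives $\|w\|^2\ge aL_1^{-1}\sum_{l\in\mathcal L_1}\|p_l-e_k\|^2$. Hence $1-\pi_{il}(k)$ averages to $o(1)$ over $\mathcal N_k\times\mathcal L_1$. By Step 1, the same holds over $\mathcal N_k\times\mathcal L_2$.

For $k\ne k'$ we have $\{1-\pi_{il}(k)\}+\{1-\pi_{il}(k')\}\ge1$, so $|\mathcal N_k\cap\mathcal N_{k'}|=o(N)$. The pair built from $(i_1,\dots,i_K)$ is thus admissible. For this pair, $\|P_l(\mathcal A)-I\|$ and $\|P_l(\mathcal A^*)-I\|$ both average to $o(1)$ over $\mathcal L_2$.

*Step 4: all volumes are accurate.* Condition on the data in $\mathcal L_1$. The admissible pairs and all their modifications form a fixed family of at most $2KN^{K+1}$ pairs, each covered by Lemma 1. Write $\operatorname{av}$ for the average over $l\in\mathcal L_2$, and put ${\rm Vol}=\operatorname{av}\mathbb EY_l$.

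Truncation changes each mean by at most $\mathbb EY_l^2/(s\sqrt{L/\Lambda})\le Cs\sqrt{\Lambda/L}$. Bernstein's inequality and a union bound then give, with high probability and for the whole family,
$$|\widehat{\rm Vol}-{\rm Vol}|^2\le\frac{Cs^2\Lambda}{L}=C\Lambda\Big(\frac1L+\frac1n\Big)\Big(1+\frac1\tau\Big)^{K-2}=o(1).$$
The last step uses Condition 1, (4.1), and the fact that $L\ge n$ when $\tau\le1$.

*Step 5: the selected pair is good.* Let $P_l$ and $P_l^*$ be the matrices of the selected pair. By Steps 3 and 4, its volume is at least $\operatorname{av}\det G_l-o(1)$. Hadamard's inequality bounds $|\det P_l|$ and $|\det P_l^*|$ by 1. Since $\det G_l\ge a^{K-1}$,
$$\operatorname{av}(1-\det P_l\det P_l^*)=o(1). \tag{7.7}$$

Fix $k$, and let $z_l$ be the position of the largest entry of $P_le_k$. Hadamard's inequality also gives $(\det P_l)^2\le\|P_le_k\|^2\le P_l(z_l,k)$. So $\operatorname{av}P_l(z_l,k)=1-o(1)$.

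By Markov's inequality, all but $o(N)$ members $i$ of $A_k$ satisfy $\operatorname{av}\pi_{il}(z_l)=1-o(1)$. Their number exceeds $\alpha N/3$. By Step 1 and the second part of Assumption 3, one of them is a stayer. Hence $z_l$ equals that stayer's class in all but $o(L)$ layers of $\mathcal L_2$.

By (7.7), different values of $k$ give different classes. After relabelling the classes, we have $\operatorname{av}\|P_l-I\|=o(1)$, and then $\operatorname{av}|\det P_l^*-1|=o(1)$.

*Step 6: classification.* Deleting $i$ changes $P_l^*$ by $O(1/N)$. The identity matrix with column $k$ replaced by $\pi_{il}$ has determinant $\pi_{il}(k)$. Therefore, uniformly in $i$ and $k$, the decrease computed in the last step of Algorithm 2 is
$$\operatorname{av}\big[\det G_l\,\{1-\pi_{il}(k)\}\big]+o(1).$$
This is $o(1)$ for stayers of class $k$. For every other subject it is at least $a^{K-1}\delta-o(1)$, by Assumption 3 and Step 1. This proves exact recovery.

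Finally, run Algorithm 1 with the $N_0$ smallest indices of each returned set, and return uniform memberships if this is impossible. Relabelling the classes only permutes the output of Algorithm 1. On the event of exact recovery, the result therefore has the same loss as Algorithm 1 run with nonrandom sets of stayers, to which Theorem 1 applies. The complementary event adds $O(e^{-\Lambda})=O(n^{-1/2})$ to the risk, because $n\le MJL$. ∎

### 7.5 Proof of Theorem 4

Condition 1 gives $\log N\le\sqrt n$ eventually, and $\log n=o(\min(N,J))$. Every $m=O(\log n)$ is thus allowed in Theorems 1 and 3. Also $L=nN/\tau\ge n$ eventually whenever $\tau=O(\log n)$. Condition (4.1) holds wherever an upper bound on $\mathfrak M_{\rm unl}$ is used below.

(i) For the first claim, take $m=\lceil\gamma^{-1}\log n\rceil$ in (3.3), and use Theorem 2(b). For the second, fix $a'$ and take $m=\lfloor\log n/(10\gamma')\rfloor$. If $c$ is small enough, then $(C_0\tau/m)^m\le n^{-2}$. Theorem 2(a) gives $\mathfrak M\ge\frac12n^{-1/10}-n^{-1/2}\ge n^{-1/8}$ eventually, whereas $\sqrt{\log N/n}\le n^{-1/4}$.

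(ii) If $\tau\ge n^{-o(1)}$, then (3.3) gives $\limsup\mathfrak M\le1/\cosh(m\gamma)$ for every fixed $m$. Otherwise $\tau\le n^{-\varepsilon}$ along a subsequence, for some $\varepsilon>0$. Theorem 2(a) with a fixed $m>1/\varepsilon$ keeps the risk away from zero along that subsequence.

(iii) Put $A=\tau^{-1}\log n$ and $m_*=\log n/\log A$. The hypotheses give $A\to\infty$, $m_*\to\infty$, $m_*=o(\log n)$ and $\log N=n^{o(1)}$. For fixed $\beta>0$ and $m=\lceil\beta m_*\rceil$, we have $m/\tau\sim\beta A/\log A$. Hence $(C'm/\tau)^m=n^{\beta+o(1)}$ for every constant $C'>0$.

If $\beta<1$, the stochastic term in (3.3) is polynomially small, so $\mathfrak M\le\exp\{-(\beta\gamma+o(1))m_*\}$. If $\beta>1$, Theorem 2(a) gives $\mathfrak M\ge\exp\{-(\beta\gamma'+o(1))m_*\}$. Let $\beta\to1$ and $a'\downarrow a$.

(iv) Apply (3.3) and Theorem 2(a) with the given $m$, and then let $a'\downarrow a$. ∎

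## References

Bhattacharyya, C. and R. Kannan (2020). Finding a latent $k$-simplex in $O^*(k\cdot\mathrm{nnz}(\text{data}))$ time via subset smoothing. *ACM–SIAM Symposium on Discrete Algorithms*.

Cai, C., G. Li, Y. Chi, H. V. Poor, and Y. Chen (2021). Subspace estimation from unbalanced and incomplete data matrices: $\ell_{2,\infty}$ statistical guarantees. *Annals of Statistics* 49, 944–967.

Cai, T. T. and M. G. Low (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Annals of Statistics* 39, 1012–1041.

Chen, L. and Y. Gu (2024). A spectral method for identifiable grade of membership analysis with binary responses. *Psychometrika* 89.

Chen, L., C. Huang, and Y. Gu (2024). Generalized grade-of-membership estimation for high-dimensional locally dependent data. arXiv:2412.19796.

Chen, S., S. Liu, and Z. Ma (2022). Global and individualized community detection in inhomogeneous multilayer networks. *Annals of Statistics* 50, 2664–2693.

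Dereziński, M., F. Liang, and M. W. Mahoney (2020). Exact expressions for double descent and implicit regularization via surrogate random design. *Advances in Neural Information Processing Systems* 33.

Goodman, L. A. (1961). Statistical methods for the mover-stayer model. *Journal of the American Statistical Association* 56, 841–868.

Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.

Kong, Y. (2020). Dominantly truthful multi-task peer prediction with a constant number of tasks. *ACM–SIAM Symposium on Discrete Algorithms*.

Lei, J. and K. Z. Lin (2023). Bias-adjusted spectral clustering in multi-layer stochastic block models. *Journal of the American Statistical Association* 118, 2433–2445.

Lepski, O., A. Nemirovski, and V. Spokoiny (1999). On estimation of the $L_r$ norm of a regression function. *Probability Theory and Related Fields* 113, 221–253.

Lin, K. Z. and J. Lei (2024). Dynamic clustering for heterophilic stochastic block models with time-varying node memberships. arXiv:2403.05654.

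Matias, C. and V. Miele (2017). Statistical clustering of temporal networks through a dynamic stochastic block model. *Journal of the Royal Statistical Society, Series B* 79, 1119–1141.

Park, T. and J. Arroyo (2026). Identifiability and spectral estimation of mixed memberships in heterogeneous multilayer networks. arXiv:2611.17545.

Pensky, M. and T. Zhang (2019). Spectral clustering in the dynamic stochastic block model. *Electronic Journal of Statistics* 13, 678–709.

Qing, H. (2024). Grade of membership analysis for multi-layer ordinal categorical data. arXiv:2408.09418.

Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12, 389–434.

Winter, M. E. (1999). N-FINDR: an algorithm for fast autonomous spectral end-member determination in hyperspectral data. *Proceedings of SPIE* 3753, 266–275.

Woodbury, M. A., J. Clive, and A. Garson Jr. (1978). Mathematical typology: a grade of membership technique for obtaining disease definition. *Computers and Biomedical Research* 11, 277–298.

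Wu, Y. and P. Yang (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Annals of Statistics* 47, 857–883.

Zeng, Z., S. Balakrishnan, Y. Han, and E. H. Kennedy (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.
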